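# On the Waterfall and the Error Floor of High-Rate Regular LDPC Codes Without Four-Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that density evolution describes sum-product decoding on the Gaussian channel for *every* high-rate regular LDPC code without 4-cycles, however many 6-cycles it has. The results are asymptotic: the variable degree $d_v\ge3$ is fixed, the check degree $d_c$ grows, and the mean number of channel errors per check tends to a positive constant. The error probability of each bit matches density evolution with vanishing relative error, and the extrinsic inputs of every small absorption set are asymptotically independent. This holds for up to $(\ln d_c)^{1/3}$ iterations, as long as the predicted error rate has not dropped by more than a factor $\exp((\ln d_c)^{1/3})$.

For $d_v\ge5$ and length $O(d_c^2)$, as in Reed–Solomon-based, array and Steiner system codes, the frame error rate has a sharp threshold equal to that of the random ensemble. At lower noise it tends to zero after $O(\ln\ln d_c)$ or more iterations. At higher noise it tends to one throughout the first $(\ln d_c)^{1/3}$ iterations. The error floor is bounded by a negative power of $d_c$ whose exponent is linear in $d_v$, and no faster growth of the exponent is possible in general. Weaker statements are proved for $d_v=3,4$.

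## I. Summary

Many high-rate LDPC codes are algebraic. Examples are the Reed–Solomon-based codes [2], which include the $(2048,1723)$ code of IEEE 802.3an, the array codes [3], and the codes of Steiner systems [4]. They have no 4-cycles, but their length is only of order $d_c^2$ and they are full of 6-cycles. Density evolution, on the other hand, is justified in [5] by the absence of cycles in the decoding neighborhood of a bit. For these codes that argument fails at the second iteration.

Density evolution is applied to them all the same. Richardson [6] traced the error floor to small trapping sets. Sun [7] and Schlegel and Zhang [1] modeled such a set as a linear system whose inputs are supplied by density evolution, and in [1] this predicts the floor of the 802.3an code well. Butler and Siegel [8] found that without saturation the model eventually breaks down, because the messages become correlated. It is therefore natural to ask whether density evolution is valid on such graphs at all, for how long, and whether its threshold is theirs.

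In this paper we answer these questions for regular codes in the high-rate limit of Section II. The only assumption on the graph is that it has no 4-cycles.

The decoder goes through two phases. In the first, only the few bits with weak channel values influence the messages. These bits are selected at random by the noise, and without 4-cycles they form a graph which is locally a tree. Thus the channel provides the randomness which the code lacks. In the second phase the messages grow geometrically, more bits take part, and independence is lost. We show that cycles are then costly enough in probability that, for $d_v\ge4$ and length $O(d_c^2)$, the whole frame is still corrected below the threshold.

The closest earlier work is that of Häger, Pfister, Graell i Amat and Brännström [9]. They proved density evolution for deterministic generalized product codes at high rates on the erasure channel, for a fixed number of iterations. There the known bits drop out of the graph exactly, whereas on the Gaussian channel no bit drops out and wrong messages can be amplified. High-rate scaling of random ensembles is studied in [10]. The observation that a sparse random part of a hypergraph with small codegrees is locally a tree is familiar from packing problems [11]. Earlier block error bounds use large girth [12] or expansion [13]. We know of no earlier proof of a sum-product threshold on the Gaussian channel for any of the families in [2]–[4].

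## II. Background

Throughout, $G$ is the Tanner graph of a $(d_v,d_c)$-regular code of length $n$ without 4-cycles. A check is identified with its set of variables, so *two checks share at most one variable*. Write
$$q=d_c,\qquad r=d_v-1\ge2,\qquad \Lambda=\ln q .$$
The $q$ variables of one check have $qr$ distinct further checks, and hence $n\ge q^2r/d_v$.

By symmetry we assume that the all-zero word is sent. The channel log-likelihood ratios $\lambda_v$ are independent Gaussians with mean $2/\sigma^2$ and variance $4/\sigma^2$. The raw bit error rate is $p=Q(1/\sigma)$.

**Definition 1.** In the *high-rate limit*, $d_v\ge3$ is fixed, $q\to\infty$, and $qp\to\alpha\in(0,\infty)$.

All statements refer to this limit. Constants and $o(1)$ terms depend only on $d_v$ and the sequence of noise levels, and never on $G$ or $n$. For orientation, the 802.3an code has $d_v=6$, $q=32$ and $n=2q^2$, with $qp\approx0.34$ at $E_b/N_0=5$ dB.

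The density of $\lambda_v$ is
$$Ae^{x/2-\sigma^2x^2/8},\qquad A=\frac{\sigma e^{-1/(2\sigma^2)}}{2\sqrt{2\pi}}\sim\frac p2,\qquad \sigma^2\sim\frac1{2\Lambda}. \tag{1}$$
For large $q$ and $0\le\theta\le1$,
$$Ee^{-\lambda_v/2}\le\Lambda/q,\qquad Ee^{-\theta\lambda_v/2}=q^{-\theta(2-\theta)+o(1)}. \tag{2}$$

The decoder is the sum-product algorithm with parallel updates, no saturation and no stopping rule. Let $\Psi(x_1,\dots,x_j)=2\tanh^{-1}\prod_i\tanh(x_i/2)$. Starting from $y^{(0)}=0$,
$$x^{(t)}_{v\to c}=\lambda_v+\sum_{c'\ni v,\;c'\ne c}y^{(t)}_{c'\to v},\qquad y^{(t+1)}_{c\to v}=\Psi\big(x^{(t)}_{u\to c}:u\in c\setminus v\big).$$
Bit $v$ is *wrong* at iteration $t$ if $\lambda_v+\sum_{c\ni v}y^{(t)}_{c\to v}\le0$. The probability of this event is $P_t(v)$, and $N_t$ is the number of wrong bits.

We use four properties of the check rule:
$$|\Psi(\mathbf x)|\le\min_i|x_i|,\qquad e^{-\theta\Psi(\mathbf x)}\le\sum_ie^{-\theta x_i}\quad(0<\theta\le1), \tag{3}$$
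$$|\Psi(x,w)-x|\le e^{|x|-w},\qquad |\Psi(\mathbf x)-\Psi(\mathbf x')|\le\max_i|x_i-x_i'|. \tag{4}$$
The first is immediate. By associativity it suffices to check the others for two arguments. The second and third follow from
$$e^{-\Psi(x,w)}=\frac{e^{-x}+e^{-w}}{1+e^{-x-w}}.$$
For the fourth, put $a=|\tanh(x/2)|$ and $b=|\tanh(w/2)|$. Then $|\partial_x\Psi|+|\partial_w\Psi|=(a+b)/(1+ab)\le1$.

*Density evolution* is the same decoder on the infinite $(d_v,d_c)$-regular tree. Its check message is $\bar y^{(t)}$, its bit error probability is $\bar P_t$, and
$$B_t=Ee^{-\bar y^{(t)}/2}.$$
We use two standard facts [5], [14]. First, the law of $\bar y^{(t)}$ weighted by $e^{-y/2}$ is an even measure; in particular $Ee^{-\bar y^{(t)}}=1$. Second, there is a threshold $p^*=p^*(d_v,d_c)$ such that $\bar P_t\to0$ for $p<p^*$ but not for $p>p^*$. Lemma 4 will show that $qp^*$ has a limit $\alpha^*\in(0,\infty)$. Thus $\alpha/\alpha^*$ is the limit of $p/p^*$.

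A probability is called *negligible* if it is $e^{-\Omega(\Lambda^2)}$. A union of $e^{O(\Lambda^{4/3})}$ such events is again negligible.

## III. Codes Without Four-Cycles on the Gaussian Channel

**Definition 2.** An iteration number $I$ is *admissible* if $1\le I\le\Lambda^{1/3}$ and $B_t\ge\exp(-\Lambda^{1/3})$ for all $t\le I$.

By Lemma 4, for large $q$ every fixed $I$ is admissible. So is every $I\le\Lambda^{1/3}$ up to which $\bar P_t$ stays above $p\exp(-\Lambda^{1/3})$.

**Definition 3.** Let $F$ be a set of variables and $c$ a check adjacent to $F$. The *extrinsic input* of $F$ at $c$ is
$$y_c^{(t)}=\Psi\big(x^{(t-1)}_{u\to c}:u\in c\setminus F\big).$$
Let $\mathcal T_c$ be a tree whose root check has $|c\setminus F|$ children, whose other nodes have full degree, and whose channel values are independent with density (1). The output of its root is $\bar y_c^{(t)}$.

The extrinsic inputs and the channel values $\lambda_F$ determine all messages on the edges of $F$. For an absorption set they are the quantities which [1] takes from density evolution. At a check joined to $F$ once, $y_c$ is the extrinsic signal. At a check joined to $F$ twice, $\tanh(y_c/2)$ is the check node gain.

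**Theorem 1.** *In the high-rate limit, let $I$ be admissible and put $\delta=\exp(-\sqrt\Lambda/3)$. The following hold for every regular $G$ without 4-cycles.*

*(i) If $|F|\le\Lambda$, the trees $\mathcal T_c$ can be coupled to the decoder so that they are independent of each other and of $\lambda_F$, and so that, for every event $\mathcal E$ determined by $\lambda_F$,*
$$\Pr\Big(\mathcal E\ \text{ and }\max_{c,\;1\le t\le I}|y_c^{(t)}-\bar y_c^{(t)}|>2\delta\Big)\le q^{-1/2}\Pr(\mathcal E)+e^{-\Omega(\Lambda^2)}.$$

*(ii) $P_I(v)=(1+O(\delta))\bar P_I$ for every bit $v$.*

*(iii) $E\big[(N_I/(n\bar P_I)-1)^2\big]=O(\delta)$.*

Part (i) remains informative when $\mathcal E$ is a polynomially rare event, such as an entire absorption set of fixed size being received in error.

The next result concerns iterations beyond the admissible range. Put
$$\beta=1.6\ \text{ if }d_v=3,\qquad \beta=\max\{d_v/3,\ 2.01\}\ \text{ if }d_v\ge4 .$$

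**Theorem 2.** *In the high-rate limit, let $\alpha<\alpha^*$. There is an iteration number $I\le\log_r\Lambda+O(1)$ such that, for large $q$ and every regular $G$ without 4-cycles:*

*(i) $P_I(v)\le q^{-\beta}$ for every bit $v$.*

*(ii) If $d_v\ge5$, then $\Pr(N_t>0\text{ for some }t\ge I+2)\le nq^{-\beta}$.*

**Theorem 3.** *Take any sequence of regular codes without 4-cycles in the high-rate limit.*

*(i) If $\alpha>\alpha^*$, then with probability tending to one $N_t=\Omega(np)$ for all $1\le t\le\Lambda^{1/3}$. In particular, the frame error rate tends to one at these iterations.*

*(ii) If $\alpha<\alpha^*$, $d_v\ge4$ and $n=O(d_c^2)$, then the frame error rate at the iteration $I$ of Theorem 2 tends to zero. For $d_v\ge5$ it does so uniformly over all iterations $t\ge I+2$.*

Thus codes of the families in [2]–[4], with $d_v\ge5$ and quadratic length, share the threshold of the random ensemble. The field, the choice of block rows and the absorption sets do not affect it.

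## IV. Dynamic Analysis of the Decoder

### A. The Cycle-Free Reference

The first lemma collects the estimates we need on the tree. It rests on the classical fact that independent shifts only rescale an exponential intensity; see, e.g., [15].

**Lemma 4.** *For $j\in\{r,d_v\}$, let $f_{t,j}$ be the density of the sum of a channel value and $j$ copies of $\bar y^{(t)}$, all independent.*

*(i) We have $f_{t,j}(x)\le AB_t^je^{x/2}$. The ratio of the two sides tends to one uniformly over $|x|\le\Lambda^{2/5}$ and $B_t\ge\exp(-\Lambda^{1/3})$. For such $t$, $\bar P_t\sim pB_t^{d_v}$.*

*(ii) For a constant $C$, we have $B_{t+1}\le CB_t^r\ln(e/B_t)$. If $B_t\ge\exp(-\Lambda^{1/3})$, then also $B_{t+1}\ge B_t^r/C$.*

*(iii) The limit $\alpha^*=\lim qp^*$ exists in $(0,\infty)$. If $\alpha>\alpha^*$, then $\inf_tB_t=\Omega(1)$. If $\alpha<\alpha^*$, then $\ln(1/B_t)=\Omega(r^t)$ uniformly in $t\ge1$.*

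*Proof:* See Appendix A.

### B. The First Phase

Fix an admissible $I$ and put $K=\sqrt\Lambda$. A variable is *weak* if $\lambda_u\le K$, and *strong* otherwise. By (1), it is weak with probability
$$\xi\le2Ae^{K/2}=q^{-1+o(1)}.$$
In the *pruned decoder*, strong variables always send $+\infty$. Its messages are written $\tilde x,\tilde y$. The pruned decoder serves only for comparison.

For a set $F$, a *branch* is a pair $(c,u)$ with $c$ adjacent to $F$ and $u\in c\setminus F$. We identify $u$ with a child of the root of $\mathcal T_c$.

**Lemma 5.** *Let $|F|\le\Lambda$. There are a coupling of $G$ with independent trees $\mathcal T_c$ and a random set of $J$ "spoiled" branches with the following properties.*

- *The trees and the spoiled set are jointly independent of $\lambda_F$.*
- *On every unspoiled branch, $\tilde x^{(t)}_{u\to c}$ is the same in $G$ and in $\mathcal T_c$ for all $t<I$.*
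- *For all integers $j\ge1$, $\ \Pr\big(J>d_v(j-1)\big)\le q^{-j/2}+e^{-\Omega(\Lambda^2)}$.*

*Proof:* See Appendix B.

To remove the pruning, we must rule out that large messages turn strong variables into influential ones. For $t<I$ put
$$M_t=2r\ln(1/B_t)+6\ln\Lambda,\qquad M=\max_{t<I}M_t=O(\Lambda^{1/3}).$$

**Definition 4.** A check $c$ is *typical* if

(a) the sum of $e^{-\lambda_u}$ over its strong variables is at most $e^{-2K/5}$, and

(b) for each $t<I$, more than $\Lambda$ of its weak variables satisfy $\min\{|x^{(t)}_{u\to c}|,|\tilde x^{(t)}_{u\to c}|\}\le M_t$.

In a rooted tree, only the children of a check and the messages directed to the root are considered.

**Lemma 6.** *The following hold in $G$ and in the trees $\mathcal T_c$, for $|F|\le\Lambda$.*

*(i) Let $1\le t\le I$, and suppose that all checks within distance $2(t-1)$ of a check $c$ are typical. Then each message $y^{(t)}_{c\to v}$ and each extrinsic input $y^{(t)}_c$ has magnitude at most $M_{t-1}+1$ and differs from its pruned version by at most $\delta$.*

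*(ii) Each check is typical except with negligible probability.*

*Proof:* See Appendix C.

*Proof of Theorem 1:* Use the coupling of Lemma 5. There are $e^{O(\Lambda^{4/3})}$ checks within distance $2I$ of $F$ or of the tree roots. Except with negligible probability, all of them are typical. If moreover $J=0$, then $y_c^{(t)}$ and $\bar y_c^{(t)}$ have the same pruned version, and so differ by at most $2\delta$. Since $J$ is independent of $\lambda_F$, part (i) follows.

For (ii), take $F=\{v\}$. When the checks are typical, the messages into $v$ add up to at most $d_v(M+1)<K$ in magnitude, both in $G$ and in the trees. In either model $v$ can then be wrong only if it is weak. Apply (i) to the event that $v$ is weak, and bound the density of the tree decision variable near zero by Lemma 4(i). This gives
$$|P_I(v)-\bar P_I|\le q^{-1/2}\xi+O(\delta AB_I^{d_v})+e^{-\Omega(\Lambda^2)}=O(\delta\bar P_I),$$
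because $\xi$ and $\delta\bar P_I$ are both $q^{-1+o(1)}$.

For (iii), take $F=\{v,v'\}$. If the two bits have no common check, their tree decision variables are independent. The same argument bounds the probability that both are wrong by
$$(1+O(\delta))\bar P_I^2+q^{-1/2}\xi^2+e^{-\Omega(\Lambda^2)}=(1+O(\delta))\bar P_I^2 .$$
The pairs with a common check form a fraction at most $d_vq/n=O(1/q)$ of all pairs. For them the probability is at most $\xi^2+e^{-\Omega(\Lambda^2)}=q^{o(1)}\bar P_I^2$. Finally, the diagonal terms are harmless because $n\bar P_I\ge q^{1-o(1)}$. Hence $EN_I^2\le(1+O(\delta))(n\bar P_I)^2$, which together with (ii) proves (iii). ∎

### C. The Second Phase

At the end of the admissible range, at least $q^{1-o(1)}$ bits are still wrong. To correct them the messages must grow to order $\ln q$, and cycles can no longer be ignored. The following bounds take the place of independence.

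**Lemma 7.** *Let $\alpha<\alpha^*$. There are numbers*
$$T\le\log_r\Lambda+O(1),\qquad \frac1{2d_v}<\nu\le\frac r{2d_v},$$
*which do not depend on $G$, and for each variable $v$ an event $\mathcal G_v$ with negligible complement, such that the following holds. For any $s$ distinct checks $c_1,\dots,c_s$ of $v$,*
$$E\Big[1_{\mathcal G_v}\prod_{i=1}^s e^{-y^{(T)}_{c_i\to v}/2}\,\Big|\,\lambda_v\Big]\le q^{-s\nu+o(1)}, \tag{5}$$
$$E\Big[1_{\mathcal G_v}\prod_{i=1}^s e^{-y^{(T+1)}_{c_i\to v}/2}\,\Big|\,\lambda_v\Big]\le q^{-r\min\{s\nu,\,1-s\nu\}+o(1)}. \tag{6}$$

*Proof:* See Appendix D.

Here $2\nu\ln q$ is the scale of the messages at iteration $T$. Since messages grow by a factor $r$ per iteration, $\nu$ varies with $q$, and its whole range must be covered.

## V. The Error Floor

*Proof of Theorem 2:* Let $S^{(t)}$ be $\lambda_v$ plus the messages $y^{(t)}$ from $k$ checks of $v$. For $k=d_v$ this is the decision variable, and for $k=r$ it is an outgoing message. Let $1\le s\le k$ and $\theta=s/k$. The $s$ smallest of the $k$ messages add up to at most $\theta$ times the total. Summing (6) over the $s$-subsets and using (2) and (5), we obtain for any fixed $\tau\ge0$
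$$E\big[1_{\mathcal G_v}\,q^\tau e^{-S^{(T)}/2}\big]\le q^{-\beta_0+o(1)},\qquad E\big[1_{\mathcal G_v}\big(q^\tau e^{-S^{(T+1)}/2}\big)^\theta\big]\le q^{-\beta_s+o(1)}, \tag{7}$$
where
$$\beta_0=1-\tau+k\nu,\qquad \beta_s=\eta_s+r\min\{s\nu,1-s\nu\},\qquad \eta_s=\theta(2-\theta-\tau).$$

We claim that one of these exponents is at least $\beta+0.005$ when $(k,\tau)=(d_v,0)$. For $d_v\ge5$ we claim the same when $(k,\tau)=(r,0.28)$.

1. Let $d_v=3$. Then $\beta_0=1+3\nu$ and $\beta_3=3-6\nu$, so $\frac23\beta_0+\frac13\beta_3=\frac53$.

2. Let $d_v=4$. For $\frac18<\nu\le0.212$ we have $\beta_3\ge2.029$. For $0.212\le\nu\le0.26$ we have $\beta_2\ge2.022$. For $\nu\ge0.26$ we have $\beta_0\ge2.04$.

3. Let $d_v\ge5$. For both choices of $(k,\tau)$ and $2\le s\le r$, we have $\eta_s\ge0.61$ if $r=4$, $\eta_s\ge0.5$ if $r=5$, and $\eta_s\ge0$ always. If $\nu\ge\frac14$, then
$$\tfrac23\beta_0+\tfrac13\beta_2\ge r/3+0.48+\eta_2/3 .$$
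If $\nu<\frac14$, then $\nu$ lies in one of the intervals $[0.4/s,\,0.6/s]$ with $2\le s\le r$. Indeed, these intervals cover $[0.4/r,\,0.3]$, and $0.4/r\le1/(2d_v)$. For that $s$ we have $\beta_s\ge0.4r+\eta_s$. Both lower bounds are at least $\beta+0.005$.

Part (i) now follows from (7) with $(k,\tau)=(d_v,0)$ by Markov's inequality. We take $I=T$ or $I=T+1$ according to which exponent is used.

For (ii), take $(k,\tau)=(r,0.28)$. Let $t\in\{T,T+1\}$ and $\theta$ belong to the largest exponent, with $\theta=1$ for $\beta_0$. If some check message $y^{(t+1)}$ is at most $2\tau\Lambda$, then (3) gives
$$\sum_{\text{edges }(u,c)}\big(q^\tau e^{-x^{(t)}_{u\to c}/2}\big)^\theta\ge1 .$$
By (7) this has probability $o(nq^{-\beta})$.

Put $z=0.279(r-1)$. The Gaussian tail bound gives
$$\Pr(\lambda_u<-2z\Lambda)\le q^{-(1+z/2)^2+o(1)}.$$
For $r\ge4$ the number $(1+z/2)^2$ exceeds both $2.012$ and $(r+1)/3$, so it exceeds $\beta$. Moreover, $\sum_{u\in c}\min\{1,e^{-\lambda_u}\}$ has independent terms in $[0,1]$ and mean $2qp=O(1)$. It therefore exceeds $\Lambda^2$ with negligible probability.

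Outside an event of probability $o(nq^{-\beta})$ we thus have, throughout the graph,
$$y^{(t+1)}\ge2\tau\Lambda,\qquad \lambda_u\ge-2z\Lambda,\qquad \sum_{u\in c}e^{-\lambda_u}\le\Lambda^2q^{2z}.$$
The first inequality reproduces itself. If it holds at one iteration, then by (3) every check message at the next iteration satisfies
$$e^{-y}\le\Lambda^2q^{2z-2r\tau}\le q^{-2\tau},$$
because $z<(r-1)\tau$. From iteration $t+1\le I+2$ onward, every decision variable is therefore at least $2\Lambda(d_v\tau-z)>0$. ∎

*Proof of Theorem 3:* If $\alpha>\alpha^*$, then by Lemma 4 every $1\le t\le\Lambda^{1/3}$ is admissible and has $\bar P_t=\Omega(p)$. By Theorem 1(iii), the probability that $N_t<n\bar P_t/2$ for some such $t$ is $O(\delta\Lambda^{1/3})=o(1)$. Part (ii) follows from Theorem 2, since $\beta>2$. ∎

Density evolution predicts no floor at all, so it cannot remain exact forever. The following example shows that the exponent in Theorem 2 has the right order in $d_v$.

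**Proposition 8.** *Let $d_v=2^j-1$ with $j\ge2$, and let $q$ run through the powers of $2^j$. There are $(d_v,q)$-regular codes of length $q^2$ without 4-cycles on which, in the high-rate limit, every decoder has bit error probability $\Omega(q^{-d_v})$ for a uniformly chosen codeword.*

*Proof:* The variables are the points $(x,y)\in\mathbb F_q^2$. The checks are the lines $y+\mu x=b$, with $\mu\in\mathbb F_{2^j}^*$ and $b\in\mathbb F_q$. For a point $v$ and $\gamma\in\mathbb F_q^*$, put
$$W_\gamma=v+\{(\gamma t,\gamma t^2):t\in\mathbb F_{2^j}\}.$$
The map $t\mapsto t^2+\mu t$ is two-to-one, so $W_\gamma$ is a codeword of weight $d_v+1$. Two of these $q-1$ codewords meet only in $v$.

Since $\Pr(|\lambda_u|\le1)=\Theta(1/q)$, with probability $\Theta(q^{-d_v})$ some $W_\gamma$ has all its channel values in $[-1,1]$. Adding this codeword flips bit $v$ and changes any likelihood by a factor of at most $e^{d_v+1}$. Both values of the bit then have posterior probability at least $1/(1+e^{d_v+1})$. ∎

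## VI. Conclusion

In the high-rate limit, the absence of 4-cycles is enough to make density evolution exact through the waterfall on the Gaussian channel. Over the admissible iterations it also justifies the independent extrinsic inputs assumed in absorption set models. For $d_v\ge5$ and quadratic length, the structure of a code can affect its floor but not its threshold.

Several points remain open. For $d_v=3$ we obtain vanishing bit error relative to $p$, but not vanishing frame error. Failure above the threshold is proved only for $(\ln d_c)^{1/3}$ iterations, and the best floor exponent is not determined. We have not justified the linearization or the Gaussian approximation used in [1]. Our estimates are asymptotic and certify no numerical error rate at $d_c=32$.

## Appendix A: Proof of Lemma 4

(i) Let $S$ be the sum of the $j$ check messages. By (1),
$$f_{t,j}(x)=Ae^{x/2}\,E\big[e^{-S/2}e^{-\sigma^2(x-S)^2/8}\big],$$
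which gives the upper bound. Weight the law of each message by $e^{-y/2}/B_t$. The result is an even probability measure, so it gives $\{|y|>\Lambda^{2/5}\}$ a mass of at most $2e^{-\Lambda^{2/5}/2}/B_t=o(1)$. Since $\sigma^2\Lambda^{4/5}\to0$, the second exponential tends to one in probability under the weighted law. This proves the asymptotic equality. Integration over $x\le0$ gives the formula for $\bar P_t$.

(ii) By symmetry, $B_{t+1}=E\sqrt{1-\tanh^2(\bar y^{(t+1)}/2)}$. The binomial series gives
$$\sqrt{1-z}=\sum_{k\ge1}\rho_k(1-z^k),\qquad \rho_k>0,\quad \sum_k\rho_k=1,\quad \rho_k=O(k^{-3/2}).$$
Therefore
$$B_{t+1}=\sum_k\rho_k\big[1-(1-\gamma_k)^{q-1}\big],\qquad \gamma_k=\int\big(1-\tanh^{2k}\tfrac x2\big)f_{t,r}(x)\,dx. \tag{8}$$
Put $\omega_k=\frac12\int(1-\tanh^{2k}\frac x2)e^{x/2}dx$. Since $1-\tanh^{2k}\frac x2\le\min\{1,4ke^{-|x|}\}$, we have $\omega_k=O(\sqrt k)$.

By (i), $\gamma_k\le2AB_t^r\omega_k$, with asymptotic equality for each fixed $k$ when $B_t\ge\exp(-\Lambda^{1/3})$. Bounding the bracket in (8) by $\min\{1,q\gamma_k\}$ and splitting the sum at $k=B_t^{-2r}$ gives the upper bound. The term $k=1$ gives the lower bound.

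(iii) Put $\Phi(a)=\sum_k\rho_k(1-e^{-\omega_ka})$. This function is continuous, strictly increasing and less than one, and it is $O(a\ln(1/a))$ as $a\to0$. By (8),
$$B_{t+1}=\Phi(\alpha B_t^r)+o(1),$$
uniformly over $B_t\ge\exp(-\Lambda^{1/3})$. Define $\alpha^*=\inf_{a>0}a/\Phi(a)^r$, which is positive because $r\ge2$.

If $\alpha>\alpha^*$, choose $a$ with $\alpha\Phi(a)^r>a$ and put $b=\Phi(a)$. Then $\Phi(\alpha b^r)>b$. For large $q$, induction from $B_0=1$ gives $B_t\ge b$ for all $t$.

If $\alpha<\alpha^*$, the map $b\mapsto\Phi(\alpha b^r)$ has no positive fixed point, so its iterates from $1$ decrease to zero. Thus $\ell_t=\ln(1/B_t)$ exceeds any given constant after a fixed number of iterations. By (ii),
$$\ell_{t+1}\ge r\ell_t-\ln\big(C(1+\ell_t)\big).$$
Once $\ell_t$ is large, this first gives $\ell_{t+1}\ge\frac32\ell_t$. The relative losses $\ln(C(1+\ell_t))/\ell_t$ are then summable, and so $\ell_t=\Omega(r^t)$.

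For large $q$, therefore, $\bar P_t\to0$ in the second case and not in the first. Hence $qp^*\to\alpha^*$. ∎

## Appendix B: Proof of Lemma 5

We explore $G$ while keeping a set $Z$ of checks. Initially $Z$ consists of the checks adjacent to $F$. These have depth one and correspond to the tree roots. The checks of depth at most $I$ are processed in breadth-first order.

The *children* of a check $c$ are its variables other than its parent, or its variables outside $F$ if $c$ is a root. They are matched with the children of the corresponding tree check. A child $u$ is *fresh* if none of its other checks is in $Z$, and *blocked* otherwise. If $u$ is fresh, we reveal $\lambda_u$ and copy it to the tree. If it is also weak, we add its $r$ other checks to $Z$, at the next depth and with parent $u$. At the end, all remaining tree values are drawn independently.

A fresh variable is not in $F$ and has not been revealed before, since otherwise another of its checks would be in $Z$. So the trees have independent channel values with the correct law, and the construction does not use $\lambda_F$.

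Consider a blocked child $u$ of $c$. It is not in $F$, because only the roots are adjacent to $F$. It is not revealed later, because two of its checks are already in $Z$. If it had been revealed earlier and found weak, it would be the parent of $c$. Thus $u$ is either known to be strong or is never revealed. Since two checks share at most one variable, there are at most $|Z|^2$ blocked pairs $(c,u)$.

A *defect* is a weak blocked variable of $G$, or a weak tree variable in the position of a blocked pair. Given the exploration, there are at most $2|Z|^2$ candidates for defects, and they are weak independently with probability $\xi$.

Call a branch spoiled if one of its blocked pairs, possibly its top pair, carries a defect. One defect spoils at most $d_v$ branches. In an unspoiled branch the weak descendants and their channel values agree in $G$ and in the tree down to depth $I$. Hence the pruned messages agree for $t<I$.

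The mean number of weak variables in a check is $q\xi=O(e^{K/2})$. By the Chernoff bound and a union bound, no processed check has more than $e^K$ fresh weak children, except with negligible probability. In that case
$$|Z|\le d_v\Lambda(1+re^K)^I=e^{O(\Lambda^{5/6})}=q^{o(1)}.$$
The conditional probability of $j$ or more defects is then at most $(2|Z|^2\xi)^j\le q^{-j/2}$. ∎

## Appendix C: Proof of Lemma 6

(i) Put $\epsilon=e^{-2K/5+d_v(M+1)}$, and define $\epsilon_0=0$ and $\epsilon_{t+1}=r\epsilon_t+\epsilon$. Since $I$ and $M$ are $o(K)$, we have $\epsilon_I\le r^I\epsilon\le\delta$. We prove the statement by induction on $t$, with $\epsilon_t$ in place of $\delta$. At $t=0$ all check messages vanish.

Consider an output of $c$ at iteration $t+1$. Each weak variable of $c$ has $|x^{(t)}-\tilde x^{(t)}|\le r\epsilon_t\le1$. At most $\Lambda$ variables are omitted from the output. By (b), one of the remaining weak inputs therefore has $|x^{(t)}|\le M_t+1$.

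Let $W$ be the value of $\Psi$ on the true weak inputs. By (3), both $W$ and the true output have magnitude at most $M_t+1$. By (4), $W$ is within $r\epsilon_t$ of the pruned output.

A strong variable sends at least $\lambda_u-r(M+1)$. By (a) and (3), the value $w$ of $\Psi$ on the strong inputs satisfies $e^{-w}\le e^{-2K/5+r(M+1)}$. The true output is $\Psi(W,w)$, which by (4) is within $\epsilon$ of $W$. This completes the induction.

(ii) The sum in (a) has independent terms bounded by $e^{-K}$. By (1) its mean is at most $2qAe^{-K/2}=O(e^{-K/2})$. So (a) fails with negligible probability, by the Chernoff bound.

We prove (b) first in a tree. By Lemma 4(i), a child sends a message with $|x^{(t)}|\le M_t-1$ with probability
$$\Omega\big(AB_t^re^{M_t/2}\big)=\Omega(\Lambda^3/q).$$
Let $S$ be the sum of its incoming messages. Since $Ee^{-S}=1$, the probability that it sends such a message and is strong is at most
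$$\Pr(\lambda>K,\ S\le M-\lambda)\le E\big[e^{M-\lambda};\,\lambda>K\big]\le2Ae^{M-K/2}=o(1/q).$$
The children are independent. Except with negligible probability, therefore, at least $\Lambda^2$ weak children have $|x^{(t)}|\le M_t-1$, for each $t<I$. This proves (ii) for trees.

By a union bound and part (i), these children also have $|\tilde x^{(t)}|\le M_t$, except with negligible probability.

Now let $c$ be a check of $G$. Choose $v\in c$ and apply Lemma 5 to $F=\{v\}$. Except with negligible probability, $J\le\Lambda$. Then for each $t<I$ at least $\Lambda^2-\Lambda>\Lambda$ weak variables of $c$ have $|\tilde x^{(t)}_{u\to c}|\le M_t$ in $G$. ∎

## Appendix D: Proof of Lemma 7

### A. The Scale of the Messages

Let $t_0-1$ be the first $t$ with $\ln(1/B_t)\ge\Lambda^{1/4}$, and put
$$h=r\ln(1/B_{t_0-1})+7\ln\Lambda,\qquad h_t=r^{t-t_0}h,\qquad D_t=e^{2h_t}.$$
By Lemma 4, $t_0$ is admissible, and
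$$h=\Theta(\Lambda^{1/4}),\qquad h=\Omega(r^{t_0}),\qquad e^hB_{t_0}\le\Lambda^8 .$$
Let $T$ be the first $t\ge t_0$ with $2d_vh_t>\Lambda$, and put $\nu=h_T/\Lambda$. Then $T>t_0$, both $T$ and $\nu$ lie in the stated ranges, and
$$D_t^{d_v}\le q\quad(t_0\le t<T),\qquad D_T=q^{2\nu}. \tag{9}$$

We use Lemmas 5 and 6 with $I=t_0$. Let $\mathcal G=\mathcal G_v$ be the event that all checks within distance $2T+1$ of $v$ are typical. Its complement is negligible. At iteration $t$ we consider only checks within distance $2(T+1-t)+1$ of $v$.

On $\mathcal G$, their messages satisfy
$$|y^{(t)}|\le2h_t-6\ln\Lambda\qquad(t_0\le t\le T+1).$$
For $t=t_0$ this follows from Lemma 6(i). For the induction step, condition (b) at $t=0$ gives each check at least two variables with $|\lambda_u|\le6\ln\Lambda$. By (3), its next outputs have magnitude at most $6\ln\Lambda+r(2h_t-6\ln\Lambda)\le2h_{t+1}-6\ln\Lambda$.

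Put $Y^{(t)}=e^{h_t-y^{(t)}/2}$ and $w_u=e^{-\lambda_u/2}$. On $\mathcal G$ we have $Y^{(t)}\le D_t$, and (3) gives
$$Y^{(t+1)}_{c\to v'}\le\sum_{u\in c\setminus v'}\min\Big\{D_{t+1},\ w_u\prod_{c'\ni u,\;c'\ne c}Y^{(t)}_{c'\to u}\Big\}. \tag{10}$$

Call a check *free* for a set $F$ if it has exactly one variable in $F$. Put $k_t=d_vr^{T+1-t}$, so that $\sum_{t\ge t_0}k_t=O(\Lambda^{3/4})$. Let $\Gamma_t$ be the smallest number $\ge1$ such that
$$E\Big[1_{\mathcal G}\prod_{i=1}^kY^{(t)}_{c_i\to v_i}\,\Big|\,\lambda_F\Big]\le\Gamma_t \tag{11}$$
whenever $|F|\le k_t$, $k\le k_t$, and the $c_i$ are distinct free checks with $c_i\cap F=\{v_i\}$. We first show that $\Gamma_{T-1}=q^{o(1)}$.

### B. The Initial Iteration

Let $t=t_0$ and apply Lemma 5 to $F$. Suppose that $J\le d_v\ln\Lambda$ and that all tree checks down to depth $t_0$ are typical. This event is independent of $\lambda_F$, and it fails with probability smaller than any power of $1/q$. Since the product in (11) is at most $e^{2hk}=q^{O(1)}$ on $\mathcal G$, the failure contributes $o(1)$.

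Otherwise put $\bar Y_i=e^{h-\bar y^{(t_0)}_{c_i}/2}$, which is at least one by Lemma 6(i). On $\mathcal G$, a check with no spoiled branch has $Y^{(t_0)}_{c_i\to v_i}\le2\bar Y_i$, and the others have $Y^{(t_0)}_{c_i\to v_i}\le e^{2h}$. The product is therefore at most $2^ke^{2hJ}\prod_i\bar Y_i$. The $\bar Y_i$ are independent with mean $e^hB_{t_0}\le\Lambda^8$. Hence
$$\Gamma_{t_0}\le(2\Lambda^8)^{k_{t_0}}e^{2hd_v\ln\Lambda}+1=q^{o(1)}.$$

### C. One Further Iteration

Consider the product in (11) at iteration $t+1$, where $t_0\le t\le T$. Expand it by (10) into a sum over tuples $(u_1,\dots,u_k)$ with $u_i\in c_i\setminus F$. For one tuple, put $F'=F\cup\{u_1,\dots,u_k\}$. We bound its term as follows.

- A variable $u$ which occurs $j\ge2$ times is called *repeated*. Each of its factors is at most $D_{t+1}\min\{1,w_u\}$. Together they are at most $D_{t+1}^jw_u$.
- For an unrepeated $u_i$ we use the second entry of the minimum in (10). We keep the factors whose checks are free for $F'$, and replace each other factor by $D_t$. Call the replaced factors *lost*.

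We have $|F'|\le k_t$, and at most $k_t$ factors are kept. Given $\lambda_{F'}$, the kept factors times $1_{\mathcal G}$ thus have expectation at most $\Gamma_t$. Averaging over $\lambda_{F'\setminus F}$ then contributes at most $\Lambda/q$ for each distinct new variable, by (2).

To count the tuples, form a graph on the unrepeated variables and one extra vertex $*$. Join $u_i$ to $*$ if a check of $u_i$ other than $c_i$ contains a variable of $F$ or a repeated variable. Join two unrepeated variables if they share a check which is not adjacent to $F$. The *pattern* of a tuple records which entries are equal, together with a spanning forest of this graph, both in terms of the indices $i$. There are $\Lambda^{O(k)}$ patterns.

Fix a pattern. The absence of 4-cycles restricts the tuples in three ways.

1. A repeated variable lies in two prescribed checks, so there is at most one choice for it.
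2. An unrepeated variable has at most $d_v|F'|\le\Lambda$ choices once a neighbor in the forest has been chosen, where $*$ counts as chosen. Indeed, it lies in $c_i$ and in a second check taken from a known list. Only the first variable of each component without $*$ has up to $q$ choices.
3. In a component without $*$ which has $j$ variables, each variable loses at most $\min\{r,j-1\}$ factors. The component loses at most
$$j\min\{r,j-1\}\le d_v(j-1)$$
factors. A variable in the component of $*$ loses at most $r$.

The sum over the tuples of one pattern is consequently at most $\Lambda^{O(k)}\Gamma_t$ times the product of the factors in Table I.

**Table I.** Contributions to one pattern.

| Part of the pattern | Factor |
|---|---|
| Variable repeated $j$ times | $D_{t+1}^j/q$ |
| Variable in the component of $*$ | $D_t^r/q$ |
| Other component with $j$ variables | $(D_t^{d_v}/q)^{j-1}$ |

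A variable is repeated at most $d_v$ times. If $t+1<T$, then by (9) all factors in the table are at most one, and so $\Gamma_{t+1}\le\Lambda^{O(k_{t+1})}\Gamma_t$. Multiplying these bounds gives $\Gamma_{T-1}=q^{o(1)}$.

### D. The Last Two Iterations

Let $t+1=T$. The last two factors of Table I are still at most one. Suppose that at most $s$ distinct variables occur among $v_1,\dots,v_k$, and put
$$\zeta=\max\{2\nu-1/s,\ 0\}.$$
A variable outside $F$ cannot lie in two checks of the same $v_i$, so it is repeated $j\le s$ times. Its factor is $q^{2\nu j-1}\le q^{j\zeta}$. Hence
$$E\Big[1_{\mathcal G}\prod_{i=1}^kY^{(T)}_{c_i\to v_i}\,\Big|\,\lambda_F\Big]\le q^{k\zeta+o(1)}. \tag{12}$$
For $F=\{v\}$ no variable is repeated, and the bound is $q^{o(1)}$. Since $e^{h_T}=q^\nu$, this proves (5).

Finally, expand the product of $Y^{(T+1)}_{c_i\to v}$ over $s$ checks of $v$, with $F=\{v\}$. Without 4-cycles, no variable is repeated and none is joined to $*$. Consider a pattern with $m$ components, which has at most $q^{m+o(1)}$ tuples. A component of size $j$ loses at most $j(j-1)\le s(j-1)$ factors. The total number $L$ of lost factors in a tuple therefore satisfies $L/s\le s-m$, and these factors contribute
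$$D_T^L=q^{2\nu L}\le q^{s-m+L\zeta}.$$
The $sr-L$ kept factors are messages into at most $s$ variables. By (12) they contribute $q^{(sr-L)\zeta+o(1)}$. The weights $w_{u_i}$ contribute $q^{-s+o(1)}$. Multiplying these bounds and summing over the patterns gives
$$E\Big[1_{\mathcal G}\prod_{i=1}^sY^{(T+1)}_{c_i\to v}\,\Big|\,\lambda_v\Big]\le q^{sr\zeta+o(1)}.$$
Since $e^{h_{T+1}}=q^{r\nu}$ and $sr(\nu-\zeta)=r\min\{s\nu,1-s\nu\}$, this proves (6). ∎
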